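# Understanding the Trade-off Between On-manifold and Off-manifold Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness to on-manifold and off-manifold attacks is usually measured separately. In this paper, we ask which triples of clean error, on-manifold error and off-manifold error a classifier can have on a given class. We answer the question exactly for data driven by Gaussian variables, in every dimension and for all attack norms and radii. The answer is a Gaussian isoperimetric inequality for two complementary subspaces. Every optimal triple is attained by the union of a half-plane and a quadrant in two coordinates, and none of the three thresholds of this set can be dropped in general. We derive sharp closed forms for weak and for strong attacks, and we locate the transition between the two regimes. The lower bounds hold for every classifier and every nonlinear generator. The weak-attack case gives the exact two-coordinate form of the Gaussian influence inequality of Keller, Mossel and Sen.

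## 1 Introduction

Small changes to an input can make an accurate neural network fail (Szegedy et al., 2013). One explanation comes from isoperimetry (Gilmer et al., 2018; Fawzi et al., 2018):

> *On Gaussian data, an attack always enlarges a nontrivial error set, and the error set that grows least is a half-space.*

This statement concerns an attacker who may move in every direction. Xiao et al. (2022) split the attacker in two. They compare attacks in the top and bottom eigenspaces of each class, and they compare attacks on the latent code of a generator with attacks on the image. Their experiments show that training against one attack can leave a model exposed to the other. Each model in these experiments is summarized by three numbers, which leads to the following question:

> *Which combinations of clean error, on-manifold error and off-manifold error are possible?*

The classical inequality does not answer it. Either attack alone can be made useless, so any constraint must involve both. The attainable region need not be convex, so minimizing weighted sums of the errors does not determine it. Tilted half-spaces, the natural candidates for its boundary, are not optimal.

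**Gated error sets.** We show that the boundary is traced by decision trees of depth two. Such a tree reads one bit from one subspace and uses it to choose between two thresholds in the other. Table 1 lists the results.

**Table 1.** Main results for a class with clean error $p\le 1/2$.

| Attack strength | Optimal error set | Result |
|---|---|---|
| Arbitrary | half-plane $\cup$ quadrant | exact region (Thm. 5.1) |
| Weak | union of two half-planes | sharp first-order inequality (Thm. 5.2) |
| Strong | quadrant | sharp closed form (Thm. 5.3) |
| Order $1/\sqrt{\log(1/p)}$ | all three shapes occur | limit region as $p\to0$ (Thm. 6.1) |

This paper makes three contributions.

- We determine all attainable triples, with no assumption on the classifier.
- We give closed forms in two regimes and show that, between them, three thresholds are needed.
- On the technical side, we bound the number of sides of an optimal staircase through its second variation. The last step rests on a log-concavity property of lognormal tail means (Lemma A.3).

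## 2 Related Work

**On-manifold attacks.** Stutz et al. (2019) and Lin et al. (2020) study latent-space attacks and training against them. Xiao et al. (2022) compute the excess likelihood loss and the adversarial distribution shift in a Gaussian model, one attack at a time. Zhang et al. (2022) bound the full adversarial risk from above using in-manifold and normal risks. Dohmatob et al. (2022) bound the fooling rate of a subspace under regularity and gradient-alignment assumptions. Tramèr and Boneh (2019) prove trade-offs between perturbation types for a specific two-class distribution. Our trade-off arises within a single class.

**Isoperimetry.** The inequality of Sudakov and Tsirelson (1974) and Borell (1975) gives sharp bounds for one unrestricted attack. See Fawzi et al. (2018), Ford et al. (2019) and Prescott et al. (2021). The closest earlier result for restricted directions is due to Keller, Mossel and Sen (2012): a set of Gaussian measure $p$ in $\mathbb R^n$ has a coordinate of geometric influence at least $c\,p(1-p)\sqrt{\log n}/n$. That bound is infinitesimal and holds up to a constant. At infinite radius, the relevant bound is that of Loomis and Whitney (1949). We know of no earlier exact result for two subspaces at finite or infinitesimal radius.

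**Techniques.** Lemma 5.1 is the symmetrization of Ehrhard (1983), and Lemma A.1 is a standard extreme-point argument. Second variations were used in Gaussian isoperimetry by Barchiesi et al. (2017). Our stationarity equations resemble the centroid conditions of Lloyd (1982). Theorem 5.3 adapts the entropy proof of the Loomis–Whitney inequality.

## 3 On-manifold and Off-manifold Attacks

**Two-block model.** Fix a class $y$. Its data are $x=F(z_1,z_2)$, where $F$ is Borel and $z_j\in\mathbb R^{n_j}$, $n_j\ge1$, are independent standard Gaussian vectors. A Borel classifier $f$ has the error set $A=\{z:f(F(z))\neq y\}$.

Attack $j$ adds to $z_j$ any vector of a symmetric convex body $K_j$. Write $\gamma$ for the standard Gaussian measure in any dimension. The three errors are
$$R_0=\gamma(A),\qquad R_1=\gamma\big(A+K_1\times\{0\}\big),\qquad R_2=\gamma\big(A+\{0\}\times K_2\big).$$
The enlarged sets are analytic, hence measurable. The *strength* $a_j>0$ is the radius of the largest centred Euclidean ball in $K_j$. Both comparisons of Xiao et al. fit this model.

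**Eigenspace attacks.** Let the class be Gaussian with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. Let $z_1$ hold the top $q$ standardized principal components, and let $z_2$ hold the rest. Attacks of $\ell_2$ radius $\varepsilon$ in the two eigenspaces have $a_1=\varepsilon/\sqrt{\lambda_1}$ and $a_2=\varepsilon/\sqrt{\lambda_{q+1}}$. Here $F$ is invertible, so every Borel set is the error set of a classifier.

**Generative and regular attacks.** Let $x=G_y(z_1)+\sigma z_2$ for an arbitrary generator $G_y$. The generative attack perturbs $z_1$, as in the third sampling strategy of Xiao et al. A regular attack of $\ell_2$ or $\ell_\infty$ radius $\varepsilon$ perturbs $z_2$, with $a_2=\varepsilon/\sigma$. Our lower bounds hold for every $G_y$.

**Notation.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. The functions
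$$T_a(w)=\Phi(\Phi^{-1}(w)+a),\qquad \mathcal I(w)=\varphi(\Phi^{-1}(w))$$
are continuous and strictly concave on $[0,1]$. With $\mathbb B$ the unit ball, the Gaussian isoperimetric inequality states that
$$\gamma(E+a\mathbb B)\ge T_a(\gamma(E)).\tag{3.1}$$

## 4 Warm-up: Three Simple Error Sets

Choose unit vectors $e_j$ with $\max_{\Delta\in K_j}\langle e_j,\Delta\rangle=a_j$, and put $s=\langle e_1,z_1\rangle$ and $t=\langle e_2,z_2\rangle$. We identify a subset of the $(s,t)$-plane with the error set it defines.

**Either attack can be made useless.** A half-plane $\{s>s_0\}$ of measure $p$ has errors $(p,T_{a_1}(p),p)$. A half-plane $\{t>t_0\}$ of measure $p$ has errors $(p,p,T_{a_2}(p))$.

**Tilting is not the best compromise.** Table 2 compares three symmetric error sets. We call the third a *co-quadrant*.

**Table 2.** The value $R_1=R_2$ for $R_0=1\%$ and $a_1=a_2=a$. In each row, $c$ is chosen to give this clean error.

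| Error set | $a=0.2$ | $a=2$ |
|---|---|---|
| $\{s+t>c\}$ | 1.445% | 18.1% |
| $\{s>c\}\cap\{t>c\}$ | 1.397% | **7.6%** |
| $\{s>c\}\cup\{t>c\}$ | **1.374%** | 28.6% |

**Take-away Message.** A boundary with a corner beats a linear boundary, and the better corner depends on the attack strength.

## 5 Theoretical Analysis: The Attainable Errors

### 5.1 Reduction to the Plane

A planar set is *increasing* if it is closed under increasing either coordinate.

**Lemma 5.1 (Symmetrization).** *For every Borel set $A$ there is an increasing planar set $B$ with $R_0(B)=R_0(A)$ and $R_j(B)\le R_j(A)$ for $j=1,2$. The same planar set works for all $K_1,K_2$.*

A *gated set* is a set
$$\{s>s_2\}\cup\{s>s_1,\ t>t_1\},\qquad -\infty\le s_1\le s_2\le\infty,\quad t_1\in\mathbb R,$$
or the mirror image obtained by exchanging $s$ and $t$. Coordinate half-planes, quadrants and co-quadrants are special cases. With $w=\bar\Phi(t_1)$, $\pi_-=\bar\Phi(s_2)$ and $\pi_+=\bar\Phi(s_1)$, the displayed set has
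$$\begin{aligned}
R_0&=\pi_-+w(\pi_+-\pi_-),\\
R_1&=(1-w)\,T_{a_1}(\pi_-)+w\,T_{a_1}(\pi_+),\\
R_2&=\pi_-+T_{a_2}(w)(\pi_+-\pi_-).
\end{aligned}\tag{5.1}$$
For the mirror image, exchange $(R_1,a_1)$ and $(R_2,a_2)$.

### 5.2 The Exact Region

**Theorem 5.1 (Attainable errors).** *Let $0<p<1$ and $r_1,r_2\in[0,1]$. Some Borel error set has $(R_0,R_1,R_2)=(p,r_1,r_2)$ if and only if some gated set $B$ satisfies*
$$R_0(B)=p,\qquad R_1(B)\le r_1,\qquad R_2(B)\le r_2 .$$

The region therefore depends on the dimensions, the spectrum and the norms only through $a_1$ and $a_2$. Fixing $R_0$ and $R_2$ in (5.1) leaves the single free parameter $w$.

**Remark.** For eigenspace attacks, the theorem describes exactly the errors of all classifiers. For generative attacks, its lower bound cannot be improved uniformly over generators when $d\ge2$. Indeed, take $G_y(z_1)=(0,Ns,0,\dots,0)$ and a classifier that errs when $(x_2/N,x_1/\sigma)$ lies in a gated set. Its errors converge to those of that set as $N\to\infty$.

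### 5.3 Closed Forms

For weak attacks, take $K_j=a_j\mathbb B$ and consider the initial growth rates
$$P_j=\liminf_{a_j\downarrow0}\frac{R_j-R_0}{a_j}.$$
Define the increasing bijection $\Lambda$ of $[0,\infty]$ by $\Lambda(\mathcal I(w)/w)=\log(1/w)$.

**Theorem 5.2 (Weak attacks).** *Let $R_0=p\in(0,1)$ and $\bar p=\max(p,1-p)$. Then*
$$\Lambda(P_1/\bar p)+\Lambda(P_2/\bar p)\ \ge\ \log(1/\bar p).\tag{5.2}$$
*Every pair giving equality is attained by a coordinate half-plane, a co-quadrant (if $p\le1/2$) or a quadrant (if $p\ge1/2$). In particular, the least possible value of $\max(P_1,P_2)$ is $\sqrt{\bar p}\;\mathcal I(\sqrt{\bar p})$.*

For increasing planar sets, $P_1$ and $P_2$ are the geometric influences of Keller, Mossel and Sen. At $p=1/2$, the least maximal influence is about $0.243$, whereas the best half-plane gives about $0.282$.

For strong attacks we can allow $m$ independent blocks, with $a_j$ and $R_j$ defined in the same way. Put $\psi_a(\ell)=e^\ell T_a(e^{-\ell})$. Call $w\in(0,1)$ *$a$-admissible* if
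$$\psi_a(\ell)-1\le\ell\,\psi_a'(\ell)\quad\text{at }\ell=\log(1/w).$$

**Theorem 5.3 (Strong attacks).** *Let $w_j$ be $a_j$-admissible for $j=1,\dots,m$. Put $p=\prod_jw_j$ and $R_j^\circ=p\,T_{a_j}(w_j)/w_j$. Every error set with $R_0=p$ satisfies*
$$\sum_{j=1}^m\frac{R_j-R_j^\circ}{\psi_{a_j}'(\log(1/w_j))}\ \ge\ 0,$$
*where the denominators are positive. An orthant attains $R_j=R_j^\circ$ for all $j$. For every $a$, all sufficiently small $w$ are admissible. For $a\ge1$, all $w\le1/2$ are admissible.*

For two attacks of equal strength $a\ge1$ and any $p\le1/4$, it follows that
$$\min_{R_0=p}\ \max(R_1,R_2)=\sqrt p\;\Phi\big(\Phi^{-1}(\sqrt p)+a\big).$$
Thus the entry 7.6% in Table 2 is optimal among all classifiers.

**Demonstration.** Take $p=1\%$, $a_1=1$ and $a_2=4$. After rounding, the optimal frontier passes through
$$(R_1,R_2)=(1.7\%,\,48.7\%),\quad(5.2\%,\,5.0\%),\quad(7.3\%,\,2.0\%).$$

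**Take-away Message.** At a fixed clean error, lowering the off-manifold error raises the least possible on-manifold error. Equation (5.1) and its mirror image determine the exact amount.

## 6 Further Analysis of Accurate Classifiers

The two closed forms select opposite corners. We now describe the transition between them as the clean error tends to zero.

**Theorem 6.1 (Transition).** *Fix $\alpha_1,\alpha_2>0$, and let $p\to0$ with $a_j=\alpha_j/\sqrt{2\log(1/p)}$. Define the curve*
$$\Gamma(\tau)=\big(e^{\alpha_1\sqrt\tau},\ e^{\alpha_2\sqrt{1-\tau}}\big),\qquad 0\le\tau\le1 .$$

1. *Error sets with $R_0=p$ and $\limsup R_j/p\le r_j$ for $j=1,2$ exist if and only if $(r_1,r_2)$ is coordinatewise at least some point of the convex hull of $\Gamma$.*
2. *If $\alpha_1=\alpha_2=\alpha$, then*
$$\inf_{R_0=p}\frac{\max(R_1,R_2)}p\ \longrightarrow\ \min\Big\{\frac{1+e^\alpha}2,\ e^{\alpha/\sqrt2}\Big\}.$$
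*The second term is the smaller one exactly when $\alpha>\alpha_*\approx1.88$.*
3. *If $\alpha_1=\alpha_2>\alpha_*$, then for all small $p$ there is an error set of measure $p$ that no half-space, quadrant or co-quadrant of the same measure matches or beats in both $R_1$ and $R_2$.*

The two terms in part 2 belong to the co-quadrant and the quadrant. Part 3 shows that Theorem 5.1 would be false with two thresholds in place of three.

## 7 Conclusion

We have determined the joint range of the clean, on-manifold and off-manifold errors on one class. The lower bounds apply to every class of a multiclass problem, but we do not claim that one classifier attains them on all classes at once. For three or more blocks, we have treated only the regime of Theorem 5.3. We conjecture that (5.2) holds for any number of blocks, with one term per block.

## References

- Barchiesi, M., Brancolini, A., and Julin, V. (2017). Sharp dimension free quantitative estimates for the Gaussian isoperimetric inequality. *Ann. Probab.* 45.
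- Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30.
- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Dohmatob, E., Guo, C., and Goibert, M. (2022). Origins of low-dimensional adversarial perturbations. arXiv:2203.13779.
- Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* 53.
- Fawzi, A., Fawzi, H., and Fawzi, O. (2018). Adversarial vulnerability for any classifier. *NeurIPS*.
- Ford, N., Gilmer, J., Carlini, N., and Cubuk, E. D. (2019). Adversarial examples are a natural consequence of test error in noise. arXiv:1901.10513.
- Gilmer, J., et al. (2018). Adversarial spheres. arXiv:1801.02774.
- Keller, N., Mossel, E., and Sen, A. (2012). Geometric influences. *Ann. Probab.* 40.
- Lin, W.-A., et al. (2020). Dual manifold adversarial robustness. arXiv:2009.02470.
- Lloyd, S. (1982). Least squares quantization in PCM. *IEEE Trans. Inf. Theory* 28.
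- Loomis, L., and Whitney, H. (1949). An inequality related to the isoperimetric inequality. *Bull. Amer. Math. Soc.* 55.
- Prescott, J., Zhang, X., and Evans, D. (2021). Improved estimation of concentration under $\ell_p$-norm distance metrics using half spaces. arXiv:2103.12913.
- Stutz, D., Hein, M., and Schiele, B. (2019). Disentangling adversarial robustness and generalization. *CVPR*.
- Sudakov, V., and Tsirelson, B. (1974). Extremal properties of half-spaces for spherically invariant measures. *Zap. Nauchn. Sem. LOMI* 41.
- Szegedy, C., et al. (2013). Intriguing properties of neural networks. arXiv:1312.6199.
- Tramèr, F., and Boneh, D. (2019). Adversarial training and robustness for multiple perturbations. arXiv:1904.13000.
- Xiao, J., Yang, L., Fan, Y., Wang, J., and Luo, Z.-Q. (2022). Understanding adversarial robustness against on-manifold adversarial examples. arXiv:2210.00430.
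- Zhang, W., et al. (2022). A manifold view of adversarial risk. arXiv:2203.13277.

## A Proof of the Theorems

### A.1 Proof of Lemma 5.1

The errors of an increasing planar set depend on $K_j$ only through $a_j$, and $K_j\supseteq a_j\mathbb B$. We may therefore take $K_j=a_j\mathbb B$.

Let $g(z_2)$ be the measure of the section of $A$ at $z_2$, and put $A'=\{(s,z_2):\bar\Phi(s)<g(z_2)\}$. This Borel set has the same measure as $A$. Applying (3.1) to each section gives
$$R_1(A)\ \ge\ \mathbb E\,T_{a_1}(g)=R_1(A').\tag{A.1}$$

After attack 2, the section of $A'$ at $z_2$ is a union of nested half-lines, so its measure is $\sup_{\|z_2'-z_2\|\le a_2}g(z_2')$. The corresponding section for $A$ contains a set of each measure $g(z_2')$. Hence $R_2(A')\le R_2(A)$.

Now repeat the construction in the second block. The sections of $A'$ grow with $s$, so the resulting set is increasing in both coordinates. ∎

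### A.2 Proof of Thm. 5.1

The first two lemmas also serve Theorem 5.2. For an increasing set $B$, put
$$M_1=\mathbb E[U1_B],\qquad M_2=\mathbb E[V1_B]$$
in one of the following two cases.

- *Finite case:* $U=e^{a_1s-a_1^2/2}$ and $V=e^{a_2t-a_2^2/2}$, so that $M_j=R_j$.
- *Infinitesimal case:* $U=s$ and $V=t$, so that $M_j=P_j$.

Call $B$ *minimal* if no increasing set of the same measure lowers one $M_j$ without raising the other. A *staircase* is an increasing set bounded by finitely many alternating vertical and horizontal sides. We number the sides from upper left to lower right.

**Lemma A.1 (Staircases).** *For every increasing set of measure $p\in(0,1)$, there is a minimal set of measure $p$ with no larger $M_1$ and $M_2$. Up to a null set, it is a staircase with at most two vertical and two horizontal sides.*

*Proof.* Up to null sets, increasing sets correspond to their section measures, which are the nondecreasing functions $g:\mathbb R\to[0,1]$. We have
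$$R_0=\mathbb E\,g(t),\qquad M_2=\mathbb E[Vg(t)],\qquad M_1=\mathbb E\,C(g(t)),$$
where $C=T_{a_1}$ or $C=\mathcal I$. By Helly's selection theorem and dominated convergence, $M_1+M_2$ attains its minimum among sets of measure $p$ obeying the two given upper bounds. A minimizer is minimal.

Suppose that, for this set, the law of $g(t)$ has three support points in $(0,1)$. Take three Lipschitz bumps around them, with disjoint compact supports in $(0,1)$. Some nontrivial linear combination $\chi$ satisfies
$$\mathbb E\,\chi(g)=\mathbb E[V\chi(g)]=0 .$$
For small $\delta>0$, both functions $g\pm\delta\chi(g)$ are nondecreasing with values in $[0,1]$. They have the same $R_0$ and $M_2$ as $g$. By strict concavity of $C$, one of them has smaller $M_1$, a contradiction.

Thus $g$ is a step function with at most two essential values in $(0,1)$. The set is a staircase with at most two vertical sides. Exchanging the coordinates bounds the number of horizontal sides. ∎

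From now on we use the values $(u,v)$ of $(U,V)$ as coordinates. Let $f_U$ be the density of $U$. For an interval $J$ with endpoint $u$, define
$$\bar U_J=\mathbb E[U\mid U\in J],\qquad \rho_U(J,u)=\frac{f_U(u)\,|u-\bar U_J|}{\mathbb P(U\in J)},$$
and likewise for $V$. The quantity $\rho_U$ is unchanged by affine rescaling. A vertical side $\{u\}\times J'$ has *centre* $(u,\bar V_{J'})$. A horizontal side $J\times\{v\}$ has centre $(\bar U_J,v)$.

**Lemma A.2 (First and second variation).** *Let $B$ be a minimal staircase with at least two sides. After multiplying $V$ by a positive constant, the following hold.*

1. *All centres lie on one line $u+v=\lambda$.*
2. *There is a symmetric matrix $H$, indexed by the sides, that is not negative definite on any three-dimensional subspace. Its diagonal entries are $-1$. Its entry for sides $J\times\{v\}$ and $\{u\}\times J'$ meeting at the corner $(u,v)$ has square $\rho_U(J,u)\rho_V(J',v)$. Its other entries vanish.*

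*Proof.* The triple $(R_0,M_1,M_2)$ is a smooth function of the positions of the sides. Its derivative in the position of a vertical side is
$$-f_U(u)\,\mathbb P(V\in J')\,(1,u,\bar V_{J'}),$$
and similarly for a horizontal side. Along the staircase, the first coordinates of the centres strictly increase and the second coordinates strictly decrease. In particular, $\nabla R_0$ and $\nabla M_2$ are linearly independent.

The staircase minimizes $M_1$ with $R_0$ and $M_2$ fixed. By the Lagrange condition, the centres lie on a line $u+\beta v=\lambda$. Their ordering forces $\beta>0$, and we replace $V$ by $\beta V$.

By the second-order necessary condition, the Hessian of $\mathbb E[(U+V-\lambda)1_B]$ is positive semidefinite on a subspace of codimension two. Using part 1, its diagonal entries are $-f_U(u)\mathbb P(V\in J')$ for vertical sides and $-f_V(v)\mathbb P(U\in J)$ for horizontal sides. Only adjacent sides interact. Their entry is $\pm(u+v-\lambda)f_U(u)f_V(v)$, and part 1 gives
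$$|u+v-\lambda|=|u-\bar U_J|=|v-\bar V_{J'}|.$$
Rescaling the variables so that the diagonal equals $-1$ gives $H$. ∎

We next collect some Gaussian identities. For a standard normal $s$ and $J=(l,r)$, integrating $(s-\bar s_J)\,s\,\varphi(s)$ by parts gives
$$\rho_s(J,l)+\rho_s(J,r)=1-\operatorname{Var}(s\mid s\in J)<1,\tag{A.2}$$
where an infinite endpoint contributes zero.

In the rest of the appendix, $x$ denotes a real threshold. Let $Z$ have the law of $s-x$ given $s>x$. Its density is proportional to $e^{-xz-z^2/2}$ on $z>0$. Put
$$h=\frac{\varphi(x)}{\bar\Phi(x)},\qquad \mu=\mathbb EZ=h-x,\qquad n=\mathbb EZ^2=1-x\mu,\qquad \omega=n-\mu^2,\qquad \nu=\frac n\mu .$$
Then
$$h'=h\mu=1-\omega\in(0,1),\qquad \mu'=-\omega,\qquad \nu'<0 .\tag{A.3}$$
The last inequality holds because $-\nu'$ is the variance of the density proportional to $ze^{-xz-z^2/2}$. As $x\to\infty$, we have $\mu\sim1/x$ and $n\to0$.

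**Lemma A.3 (Lognormal estimates).** *Let $U=ce^{as}$ with $a,c>0$. Put $m(u)=\mathbb E[U\mid U>u]$ and $k(u)=m'(u)=\rho_U((u,\infty),u)$.*

*(a) If $u$ is the right endpoint of $J$, then $\rho_U(J,u)<1$.*

*(b) We have $k(u)<m(u)/u$. Moreover, there is $u^*\in[0,\infty]$ such that $\log k$ is strictly increasing and concave for $u<u^*$, while $k$ is nonincreasing and at least $1$ for $u\ge u^*$.*

*(c) Let $J=(u_1,u_2)$ with $0<u_1<u_2<\infty$, and put $d=\bar U_J-u_1$ and $d'=u_2-\bar U_J$. Then*
$$\rho_U(J,u_1)\le\begin{cases}d'/(d+d')&\text{if }d\ge d',\\ k(u_1)&\text{if }d<d'.\end{cases}$$

*Proof of (a).* Write $u=U(x)$. Then $f_U(u)=\varphi(x)/U'(x)$, and convexity gives $U(x)-U(s)\le U'(x)(x-s)$. So $\rho_U(J,u)$ is at most the corresponding Gaussian quantity, and (A.2) applies.

*Proof of (b).* Write $u=U(x)$, and let primes denote derivatives in $x$. Put
$$\mathcal E=\frac{m(u)}u=\mathbb Ee^{aZ}=\frac{h(x)}{h(x-a)} .$$
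Then
$$k=\frac ha(\mathcal E-1)=\mathcal E\,\frac{h(x)-h(x-a)}a .$$
Hence $k<\mathcal E$, and $k\to1$ as $x\to\infty$.

Let $b=a/(\mathcal E-1)>0$, so that $k=h/b$. Since $\mathcal E'=-\operatorname{Cov}(Z,e^{aZ})<0$, we have $b'>0$. The identity $\mathcal E'=(h-a)\mathcal E-h$ gives $b'=b(b+a-h)$. Therefore $\kappa=(\log k)'$ satisfies
$$\kappa=\mu+h-a-b,\qquad \kappa'=-\mu(\nu-a)+\kappa(\mu+b).$$
At a point where $\kappa>0$ and $\kappa'=0$, the second identity gives $\nu-a>\kappa$. Differentiating it at that point gives
$$\kappa''=\omega(\nu-a-\kappa)-\mu\nu'+\kappa b'>0 .$$

Consequently, if $\kappa>0$ and $\kappa'\ge0$ at some point, then $\kappa$ increases from that point on. This contradicts $k\to1$. So $\kappa'<0$ wherever $\kappa>0$, and $\{\kappa>0\}=(-\infty,x^*)$ for some $x^*\in[-\infty,\infty]$.

On that interval, $\log k$ is strictly increasing and concave in $x$. The same is true in $u$, because $x$ is an increasing concave function of $u$. Beyond $x^*$, the function $k$ is nonincreasing with limit $1$.

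*Proof of (c).* The function $\log f_U$ is increasing and concave up to the mode, and decreasing afterwards.

Suppose $d\ge d'$. Rescale $J$ to $[0,1]$, and let $f$ be the conditional density. Its mean is $\xi=d/(d+d')\ge1/2$, and $\rho_U(J,u_1)=f(0)\xi$. Choose $\theta\ge0$ so that $f_\theta(r)=\theta e^{\theta r}/(e^\theta-1)$ has the same mean, with $f_0=1$.

The function $\log(f/f_\theta)$ is concave and then decreasing, so its superlevel sets are intervals. If $f(0)>f_\theta(0)$, then $\{f>f_\theta\}$ is an initial interval, with right end $r_0$ say. This gives $\int_0^1(r-r_0)(f-f_\theta)\,dr<0$, contradicting the equality of masses and means. Hence
$$f(0)\le\frac\theta{e^\theta-1}\le\frac{e^\theta-1-\theta}{\theta e^\theta-e^\theta+1}=\frac{1-\xi}\xi .$$
The middle inequality is equivalent to $\theta\le2\sinh(\theta/2)$, and at $\theta=0$ both fractions are read as $1$. This proves the first case.

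Suppose $d<d'$. For $r>u_1$, define
$$N(r)=\frac{\int_{u_1}^r(u-u_1)f_U(u)\,du}{\big(\int_{u_1}^rf_U(u)\,du\big)^2},\qquad W(r)=\int_{u_1}^r(r+u_1-2u)f_U(u)\,du .$$
Then $N'$ has the sign of $W$, and $W(u_2)=\mathbb P(U\in J)(d'-d)>0$. Also $W(u_1)=W'(u_1)=0$ and $W''(r)=-(r-u_1)f_U'(r)$. Thus $W$ is concave and nonpositive up to the mode, and convex afterwards. Once positive, it stays positive. It follows that
$$\rho_U(J,u_1)=f_U(u_1)N(u_2)\le f_U(u_1)N(\infty)=k(u_1).\qquad∎$$

We can now prove the theorem.

**Sufficiency.** Given a gated set $B$, add the null sets $\{s\in\mathbb Q,\ t>\tau\}$ and $\{t\in\mathbb Q,\ s>\tau'\}$. Attack 1 turns the first into $\{t>\tau\}$ and leaves the second null. As $\tau$ ranges over $[-\infty,\infty]$, the error $R_1$ takes every value in $[R_1(B),1]$. In the same way, $\tau'$ controls $R_2$ independently.

**Necessity.** By Lemmas 5.1 and A.1, it suffices to consider a minimal staircase with at most four sides, in the finite case. A staircase with at most three sides is a gated set. Suppose that there are four.

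If the block of $H$ on sides $1,2$ were negative definite, so would be the block on sides $1,2,4$, because side $4$ meets neither of the others. Lemma A.2 forbids this. The same argument applies to sides $3,4$. Hence
$$\rho_U\rho_V\ge1\quad\text{at the first corner and at the last corner.}\tag{A.4}$$

If the first side is horizontal, the first corner is the right endpoint of both of its intervals. Lemma A.3(a) then contradicts (A.4). So the first side is vertical, and
$$B=\{u>u_1,\ v>v_1\}\cup\{u>u_2,\ v>v_2\},\qquad u_1<u_2,\quad v_2<v_1 .$$
Put $J=(u_1,u_2)$ and $J'=(v_2,v_1)$. Part 1 of Lemma A.2 reads
$$u_1+m_V(v_1)=\bar U_J+v_1=u_2+\bar V_{J'}=m_U(u_2)+v_2 .\tag{A.5}$$
Let $\bar k_U$ and $\bar k_V$ be the Lebesgue averages of $k_U$ on $J$ and of $k_V$ on $J'$. We derive incompatible bounds on their product.

*Step 1: the product is less than one.* Since $m_U(u_1)>\bar U_J$ and $m_V(v_2)>\bar V_{J'}$, equation (A.5) gives
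$$0<m_U(u_2)-m_U(u_1)<v_1-v_2,\qquad 0<m_V(v_1)-m_V(v_2)<u_2-u_1 .$$
Multiplying, we obtain $\bar k_U\bar k_V<1$.

*Step 2: bounds at the two end corners.* With $d,d'$ as in Lemma A.3(c), equation (A.5) gives $d=m_V(v_1)-v_1$ and $d'=v_1-\bar V_{J'}<v_1$. By Lemma A.3(b),
$$k_V(v_1)<1+\frac d{v_1}<\frac{d+d'}{d'} .$$
At the first corner, (A.4) says that $\rho_U(J,u_1)\,k_V(v_1)\ge1$. This rules out the first case of Lemma A.3(c), so $\rho_U(J,u_1)\le k_U(u_1)$. The last corner is symmetric. Therefore
$$k_U(u_1)k_V(v_1)\ge1,\qquad k_U(u_2)k_V(v_2)\ge1 .\tag{A.6}$$

*Step 3: the product is at least one.* Consider either function $k$ on its interval, with left value $k_l$, right value $k_r$ and average $\bar k$. Lemma A.3(b) leaves two possibilities.

- *Rising:* $k_l\le k_r$. Then $\min(\log k,\log k_r)$ is concave on the interval, so it lies above its chord. Jensen's inequality gives $\bar k\ge\sqrt{k_lk_r}\ge k_l$.
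- *Falling:* $k_l>k_r$. Then the right endpoint lies beyond $u^*$, and $\bar k\ge k_r\ge1$.

If both functions are rising, then $\bar k_U\bar k_V$ is at least the geometric mean of the two products in (A.6). If both are falling, each average is at least $1$. If only $k_U$ is falling, then $\bar k_U\bar k_V\ge k_U(u_2)k_V(v_2)$. If only $k_V$ is falling, then $\bar k_U\bar k_V\ge k_U(u_1)k_V(v_1)$.

In every case $\bar k_U\bar k_V\ge1$, contradicting Step 1. ∎

### A.3 Proof of Thm. 5.2

We need one property of $\Lambda$, to compare quadrants with co-quadrants.

**Lemma A.4.** *The function $\log\Lambda(r)$ is convex in $\log r$.*

*Proof.* Let $\ell=-\log\bar\Phi(x)$, so that $\Lambda(h)=\ell$ and $\ell'=h$. The slope of $\log\Lambda$ against $\log r$ is $h/(\ell\mu)$. Its logarithmic derivative in $x$ is $\nu-h/\ell$, so we must show that $\ell>h/\nu$.

Put $D=\omega(n+2)-n$. From $n'=-\mu+x\omega$ and $x\mu=1-n$ we get $\mu n'=D-2n\omega$. Together with $\omega'=n'+2\mu\omega$, this gives
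$$\Big(\ell-\frac h\nu\Big)'=\frac{hD}{n^2},\qquad \mu D'=(1+\mu^2)D-2n\omega^2 .$$
If $D\le0$ at some point, the second identity makes $D$ strictly decreasing from that point on. This contradicts $D\to0$ as $x\to\infty$, so $D>0$ everywhere. Thus $\ell-h/\nu$ is strictly increasing. It tends to $0$ as $x\to-\infty$, so it is positive. ∎

By Lemmas 5.1 and A.1, it suffices to prove (5.2) for a minimal staircase in the infinitesimal case. Suppose it has at least three sides.

Let $\theta$ be a vector indexed by the sides. A corner between a horizontal side $i$ and a vertical side $j$ contributes at most
$$2\sqrt{\rho_U\rho_V}\,|\theta_i\theta_j|\le\rho_U\theta_i^2+\rho_V\theta_j^2$$
to $\theta^{\mathsf T}H\theta$. By (A.2), the coefficients received by any one side sum to less than $1$. Hence $H$ is negative definite, contradicting Lemma A.2. The staircase is therefore a half-plane, a quadrant or a co-quadrant.

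Consider a quadrant whose defining half-planes have measures $w_1,w_2\in(0,1]$. It has measure $c=w_1w_2$ and $P_j=c\,\mathcal I(w_j)/w_j$. A co-quadrant has the same $P_j$ as the reflection of its complement through the origin. So in all cases, for some $c\in\{p,1-p\}$,
$$\Lambda(P_1/c)+\Lambda(P_2/c)=\log(1/c).$$
Taking $c=\bar p$ gives the stated equality cases.

For general $c$, put $r=\mathcal I(p)/c$ and $\xi_j=P_j/\mathcal I(p)$. Since $\Lambda(r)=\log(1/c)$, the identity becomes
$$\sum_j\frac{\Lambda(\xi_jr)}{\Lambda(r)}=1,$$
and in particular $\xi_j\le1$. By Lemma A.4, each ratio is nonincreasing in $r$. Replacing $r$ by $\mathcal I(p)/\bar p\le r$ proves (5.2). ∎

### A.4 Proof of Thm. 5.3

Take $U=e^{as-a^2/2}$ and $\ell=-\log\mathbb P(U>u)$. Then
$$\psi_a(\ell)=m(u),\qquad\psi_a'(\ell)=m(u)-u>0,$$
and $\psi_a''$ has the sign of $k-1$. We have $\psi_a(0)=\psi_a'(0+)=1$, and $\psi_a'\ge au\mu\to\infty$ as $\ell\to\infty$. By Lemma A.3(b), there is a finite $\ell^*$ such that $\psi_a$ is strictly concave on $[0,\ell^*]$ and convex afterwards.

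**Admissible points.** If $\ell>0$ and $\psi_a'(\ell)\ge1$, then $\psi_a'\le\psi_a'(\ell)$ on $(0,\ell]$. So $e^{-\ell}$ is admissible, and the same applies to every larger $\ell$. The condition holds for all large $\ell$. For $a\ge1$ it holds at $\ell=\log2$, because $\psi_a'(\log2)=2\Phi(a)-e^{-a^2/2}>1$.

**Supporting lines.** At an admissible point, the tangent to $\psi_a$ passes on or below $(0,1)$. The point therefore lies in the convex part, and the tangent lies below $\psi_a$ on $[\ell^*,\infty)$. It also lies below at $0$, and so by concavity it lies below on $[0,\ell^*]$.

**The inequality.** Let $g_j$ be the measure of the section of $A$ in block $j$, as a function of the other blocks. Put $\ell_j=\log(1/w_j)$. The argument for (A.1), followed by the supporting line at $\ell_j$, gives
$$R_j\ge\mathbb E\big[g_j\,\psi_{a_j}(\log(1/g_j))\big]\ge R_j^\circ+\psi_{a_j}'(\ell_j)\Big(\mathbb E[g_j\log(1/g_j)]-p\,\ell_j\Big).$$
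For a product measure, $\operatorname{Ent}(Y)\le\sum_j\mathbb E\operatorname{Ent}_j(Y)$, where $\operatorname{Ent}(Y)=\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY$ and $\operatorname{Ent}_j$ integrates over block $j$ only (Boucheron et al., 2013, Chapter 4). With $Y=1_A$, this reads
$$\sum_j\mathbb E[g_j\log(1/g_j)]\ge p\log(1/p)=p\sum_j\ell_j .$$
Dividing the previous bound by $\psi_{a_j}'(\ell_j)$ and summing over $j$ proves the inequality. The orthant $\bigcap_j\{\bar\Phi(\langle e_j,z_j\rangle)<w_j\}$ has $R_j=R_j^\circ$. ∎

### A.5 Proof of Thm. 6.1

Put $L=\log(1/p)$ and $a=\alpha/\sqrt{2L}$. For fixed $\tau>0$, the threshold with $\bar\Phi(x)=p^\tau$ satisfies $x\sim\sqrt{2\tau L}$. Hence
$$\psi_a(\tau L)=e^{ax-a^2/2}\frac{h(x)}{h(x-a)}\longrightarrow e^{\alpha\sqrt\tau}.\tag{A.7}$$
The limit is trivial at $\tau=0$. The functions are increasing in $\tau$ and the limit is continuous, so the convergence is uniform for bounded $\tau\ge0$.

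**Part 1, lower bound.** Let $g_1,g_2$ be the section measures from A.4. They are independent, since $g_1$ depends only on $z_2$ and $g_2$ only on $z_1$. Each has mean $p$, so $\mathbb E[g_1g_2\mid A]\le p$.

Put $\tau_j=\min\{1,\log(1/g_j)/L\}$. For every $\delta>0$, Markov's inequality gives
$$\mathbb P(\tau_1+\tau_2<1-\delta\mid A)\le p^\delta .$$
By (A.1), $R_j/p\ge\mathbb E[\psi_{a_j}(\tau_jL)\mid A]$. Together with (A.7), this yields
$$(R_1,R_2)/p\ \ge\ \mathbb E[\Gamma(\tau_1)\mid A]-o(1),$$
coordinatewise and uniformly in $A$. The expectation lies in the convex hull of $\Gamma$, which is compact.

**Part 1, construction.** By approximation and a diagonal argument, it suffices to treat a finite convex combination $\sum_ic_i\Gamma(\tau_i)$ with $c_i>0$ and distinct $\tau_i\in(0,1)$.

For $\theta\in[1,2]$, let $Q_i$ be the quadrant whose defining half-planes have measures $(\theta c_ip)^{\tau_i}$ and $(\theta c_ip)^{1-\tau_i}$. Two such quadrants intersect in measure $O(p^{1+|\tau_i-\tau_{i'}|})=o(p)$. So some $\theta=1+o(1)$ gives their union measure exactly $p$. The robust errors of the union are at most the sums of those of the $Q_i$. By (A.7), these sums equal $p\sum_ic_i\Gamma(\tau_i)+o(p)$.

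**Part 2.** By part 1 and symmetry, the limit is
$$\min_{0\le\theta\le\pi/4}\tfrac12\big(e^{\alpha\cos\theta}+e^{\alpha\sin\theta}\big).$$
The derivative in $\theta$ has the sign of $\zeta(\theta)=\alpha(\sin\theta-\cos\theta)+\log\cot\theta$. The function $\zeta$ is strictly convex on $(0,\pi/4]$, with $\zeta(0+)=\infty$ and $\zeta(\pi/4)=0$. It therefore never changes from negative to positive, and the minimum is at an endpoint.

The exponential sum $1+e^\alpha-2e^{\alpha/\sqrt2}$ has at most two real zeros. It vanishes at $0$ with negative derivative and tends to infinity, so it has exactly one positive zero $\alpha_*$.

**Part 3.** By (A.7), every limit point of $(R_1,R_2)/p$ for quadrants or half-spaces is coordinatewise at least a point of $\Gamma$. For half-spaces, this uses $R_1\ge T_{a\cos\theta}(p)$ and $R_2\ge T_{a\sin\theta}(p)$, where $\cos\theta$ and $\sin\theta$ are the lengths of the two blocks of the unit normal.

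For co-quadrants, pass to a subsequence along which the defining half-planes have measures $cp+o(p)$ and $(1-c)p+o(p)$. Then (A.7) gives $\liminf(R_1+R_2)/p\ge1+e^\alpha$.

Now consider the point
$$(r_1,r_2)=(1-\delta)\,(e^\alpha,1)+\delta\,(e^{\alpha/\sqrt2},e^{\alpha/\sqrt2}),$$
which is attainable in the sense of part 1. Since $\alpha>\alpha_*$, we have $r_1+r_2<1+e^\alpha$, which excludes co-quadrants. A point of $\Gamma$ with second coordinate at most $r_2$ has $1-\tau=O(\delta^2)$. Its first coordinate is then $e^\alpha-O(\delta^2)$, which exceeds $r_1$ for small $\delta>0$. This excludes quadrants and half-spaces. ∎
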